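# Decentralized Nonlinear Feedback under Coupling Delays: Converse Theorems for Max-Separable Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question addressed is how much is lost by requiring a control-contraction metric to be separable. The networks considered have constant input matrices, drifts with bounded first and second derivatives, and time-varying coupling delays. Either each node is approximately controllable from its control and interconnection inputs, or nodes may be restarted on their targets. Three sets of small-signal peak-to-peak gains are shown to coincide, up to an arbitrarily small loss: those that centralized controllers attain for every delay bound, those certified by a max-separable Finsler metric, and those attained by static feedback without communication. The certificate consists of one linear differential inequality per node, and the feedback tracks globally and exponentially. When restarts are admitted, such a metric is also necessary for delay-independent exponential tracking with proportional control effort.

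## I. Introduction

Large nonlinear networks are usually controlled node by node, using certificates assembled from node-level pieces. When no such certificate is found, the designer does not know whether the method or the specification is at fault.

Contraction theory [1] deduces the convergence of solutions from their linearizations, and control-contraction metrics [2] turn it into a convex design method. Stein Shiromoto and Manchester [3] observed that a sum of node metrics has decoupled geodesics and therefore yields a distributed feedback. They proposed three further topics: metrics built with a maximum, existence conditions for structured metrics, and robustness. The sequel [4] leaves open how restrictive separability is. For contracting monotone systems, [5, Problem 3] asks which additional property produces a sum- or max-separable metric.

Separability costs nothing for positive linear systems [6] and for certain monotone networks [4], [5]. Sufficient conditions of max type appear in [7], [8], and their tolerance to delays is studied in [9]. The converse results of [10] use weights that depend on the whole state. Necessity under delays is known for linear asynchronous iterations [11] and, in Lyapunov form, for asynchronous convergence to a fixed point [12]. For linear systems, the peak-to-peak small-gain test is exact against norm-bounded time-varying perturbations [13], and static nonlinear state feedback matches dynamic feedback [14]. These results do not give a converse for separable metrics of nonlinear control systems.

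This paper provides such a converse, for constant input matrices and drifts with bounded first and second derivatives. If nodes are approximately controllable or can be restarted, any centralized design with delay-independent small-signal gains yields a max-separable metric with almost the same gains. That metric in turn yields a static feedback that uses no communication (Theorem 1). With restarts, exponential tracking with proportional effort is characterized in the same way (Theorem 2). This answers the max-separable part of [5, Problem 3] for time-invariant scalar nodes in this class. For vector nodes the metrics obtained need not be quadratic.

*Outline.* Section II states the problem and recalls some Finsler geometry. Section III contains the results and their proofs. Two examples are given in Section IV, and Section V concludes.

## II. Problem Formulation

*Notation.* The Euclidean norm is $|\cdot|$, and partial derivatives of scalar functions are row vectors. For a signal $z=(z_1,\dots,z_N)$, let $\|z\|_I=\operatorname{ess\,sup}_{t\in I}\max_i|z_i(t)|$. The subscript is omitted when $I$ is the whole domain.

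Consider any directed graph with $N$ nodes. Let $\mathscr N(i)$ be the set of nodes $j\ne i$ that act on node $i$. Sums and maxima over $j$ range over $\mathscr N(i)$. The nodes obey
$$\dot x_i=f_i(x_i,\breve x_i)+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad \breve x_i=(x_j)_{j\in\mathscr N(i)}.\tag{1}$$
Write $A_{ii}=\partial f_i/\partial x_i$ and $A_{ij}=\partial f_i/\partial x_j$.

**Assumption 1.** Each $f_i$ is smooth, with bounded first and second derivatives. Each $B_i$ is constant, possibly zero.

Given measurable delays $\tau_{ij}(t)\in[0,h]$, put $\breve x_i^\tau(t)=(x_j(t-\tau_{ij}(t)))_j$. The target $x^*$ and the state $x$ experience the same delays:
$$\dot x_i^*=f_i(x_i^*,\breve x_i^{*\tau})+B_iu_i^*,\qquad \dot x_i=f_i(x_i,\breve x_i^\tau)+B_i(u_i^*+v_i)+d_i.\tag{2}$$
Here $v$ is the control correction and $d$ is a disturbance. All inputs are locally essentially bounded, and the initial histories on $[-h,0]$ are continuous.

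The links are *sampled* if each map $t\mapsto t-\tau_{ij}(t)$ is piecewise constant and nondecreasing. This is a zero-order hold with variable latency and no reordering. A *restart* of node $i$ resets $x_i$ and $x_i^*$ to a common, arbitrary value. If restarts are admitted, they occur at locally finitely many positive times, and solutions are right-continuous.

A *scenario* on $[0,T]$ consists of the histories, delays, restarts, $u^*$ and $d$. A *run* is a scenario together with a correction $v$. A *controller* for a class of scenarios is a set of runs with two properties:

- it contains all runs of length zero;
- if the scenario of one of its runs is prolonged within the class, it contains a matching prolongation of that run.

Every causal control law whose solutions can always be continued defines a controller. The law may be centralized, dynamic and discontinuous, and it may measure the delays and disturbances.

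**Definition 1.** A controller has *gains* $(\gamma,\rho)$ if there is $\bar d>0$ such that its runs with $x=x^*$ on $[-h,0]$ and $\|d\|\le\bar d$ satisfy
$$\|x-x^*\|\le\gamma\|d\|,\qquad \|v\|\le\rho\|d\|.\tag{3}$$
The pair $(\gamma,\rho)$ is *attainable* if, for every $h$, some controller for sampled links with delay bound $h$ has these gains. Both the controller and $\bar d$ may depend on $h$.

The global estimate of interest is
$$|x_i(t)-x_i^*(t)|+|v_i(t)|\le Ce^{-\lambda t/(1+h)}\|x-x^*\|_{[-h,0]}+C\|d\|,\tag{4}$$
for every $i$ and almost every $t$.

**Definition 2.** The network is *delay-independently stabilizable* if there are $C\ge1$ and $\lambda>0$ such that, for every $h$, some controller for sampled links with delay bound $h$ satisfies (4) on all runs with $d=0$.

**Problem 1.** Characterize the attainable gains and the delay-independently stabilizable networks. Determine when a *decentralized static feedback* $v_i\in k_i(x_i^*,x_i)$ suffices.

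The feedback is allowed to be set-valued because minimal geodesics need not be unique. Solutions are understood in the sense of Carathéodory.

**Assumption 2.** At least one of the following holds.

(i) Restarts are admitted.

(ii) Each node (1) can be steered from any state to any neighborhood of any other state by piecewise constant signals $(\breve x_i,u_i)$.

In (ii) the interconnection input is treated as free, so unactuated nodes are allowed.

*Preliminaries.* A *dual metric* on $\mathbb R^n$ is a function $H(x,p)$, smooth for $p\ne0$, such that $H(x,\cdot)$ is a norm, $\partial_p^2(H^2)\succ0$ for $p\neq 0$, and
$$\underline\gamma|p|\le H(x,p)\le\gamma|p|\tag{5}$$
for some $\gamma\ge\underline\gamma>0$. It is *regular* if $|\partial_xH|\le L_H|p|$ for a constant $L_H$. The norms $F(x,\delta)=\max\{p^\top\delta:H(x,p)\le1\}$ form a complete Finsler metric, whose distance satisfies
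$$|x-x^*|/\gamma\le D(x^*,x)\le|x-x^*|/\underline\gamma.$$
The following facts are standard [15].

**Proposition 1.** Distinct points $x^*,x$ are joined by a minimal geodesic $c:[0,1]\to\mathbb R^n$ of constant speed $D=D(x^*,x)$. Its covector $p=\partial_\delta F(c,c')^\top$ satisfies
$$H(c,p)=1,\qquad c'=D\,\partial_pH^\top,\qquad p'=-D\,\partial_xH^\top.\tag{6}$$

For $z=(x^*,x)$, let $\mathcal P(z)$ be the set of vectors $(-Dp(0),Dp(1))$ obtained from minimal geodesics, with $\mathcal P(z)=\{0\}$ if $x=x^*$. By (6), $\mathcal P$ is locally bounded and has a closed graph. The energy $E=D^2/2$ satisfies, locally uniformly,
$$E(z')\le E(z)+\Pi^\top(z'-z)+O(|z'-z|^2),\qquad \Pi\in\mathcal P(z).\tag{7}$$
To see this, move the endpoints by adding an affine function of the parameter to $c$. Then apply the first variation formula, noting that $F^2$ has a locally Lipschitz gradient.

## III. Max-Separable Control-Contraction Metrics

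**Definition 3.** Dual metrics $H_i(x_i,p)\le\gamma|p|$ form a *max-separable control-contraction metric of level* $(\gamma,\rho)$ if, for all $i,x_i,\breve x_i,u_i$ and $p\ne0$,
$$-\partial_xH_i\,(f_i+B_iu_i)+\partial_pH_i\,A_{ii}^\top p+\sum_jH_j(x_j,A_{ij}^\top p)+|p|\le\rho|B_i^\top p|.\tag{8}$$
The metric is *regular* if every $H_i$ is.

Inequality (8) is linear in the unknowns $H_1,\dots,H_N,\rho$ and involves only one node and its neighbors. Support functions have been used in this way for controlled invariance of linear systems [16]. Since $u_i$ is arbitrary, (8) forces $\partial_xH_i\,B_i=0$, which is the invariance condition of [3].

To interpret (8), let $V(x,\delta)=\max_iF_i(x_i,\delta_i)$ and suppose that $V=F_i=1$. For $p=\partial_\delta F_i^\top$, duality gives $\delta_i=\partial_pH_i^\top$ and $\partial_xF_i=-\partial_xH_i$. The first three terms of (8) are therefore the largest value of $\dot F_i$, along the uncontrolled linearization of (1), over all $\delta_j$ with $F_j\le1$. Up to a rescaling of the $H_i$, (8) thus says exactly that $V$ decays at a uniform rate under differential inputs bounded by a multiple of $V$. No delay appears in this condition.

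**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\gamma>0$ and $\rho\ge0$. The following statements are equivalent.

(a) For every $\eta>1$, the pair $(\eta\gamma,\eta\rho)$ is attainable.

(b) For every $\eta>1$, there is a regular max-separable control-contraction metric of level $(\eta\gamma,\eta\rho)$.

(c) For every $\eta>1$, a single decentralized static feedback defines a controller for all bounded measurable delays, has gains $(\eta\gamma,\eta\rho)$, and satisfies (4) on all runs. The constants $\bar d,C,\lambda$ do not depend on $h$.

*Proof.* Clearly (c) implies (a). The first three steps prove that (a) implies (b), and the last two that (b) implies (c). Because $\eta$ is arbitrary, it suffices to start each implication from the pair $(\gamma,\rho)$ and to lose a factor arbitrarily close to one.

***First step: invariant sets.*** Let $(\gamma,\rho)$ be attainable and fix $m\ge1$. The goal is to construct closed sets
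$$Z_i^k\subset\mathbb R^{n_i}\times\{|\delta|\le\gamma\},\qquad 0\le k\le m,$$
with all fibers $Z_i^k(x_i)$ nonempty and with the following property.

**(I)** Let $k\ge1$, $(x_i,\delta_i)\in Z_i^k$, and $(x_j,\delta_j)\in Z_j^{k-1}$ for $j\in\mathscr N(i)$. Let $u_i$ be arbitrary, $|w|\le1$ and $t\in(0,1]$. Then there is a measurable $\nu$ with $|\nu|\le\rho$ such that the solution of
$$\dot\xi=f_i(\xi,\breve x_i)+B_iu_i,\qquad \dot\zeta=A_{ii}\zeta+\sum_jA_{ij}\delta_j+B_i\nu+w\tag{9}$$
from $(x_i,\delta_i)$ lies in $Z_i^k$ at time $t$. The Jacobians are evaluated at $(\xi,\breve x_i)$.

The idea is to excite each node until the controller shows no new errors, and then to deliver the stored errors to the neighbors.

*Records and stocks.* Only runs with zero initial error and $\|d\|\le\varepsilon\le\bar d$ are used. The *record* of node $i$ at time $t$ is
$$\big(x_i^*(t),\ (x_i(t)-x_i^*(t))/\varepsilon\big),$$
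and its first entry is its *base point*. By (3), the second entry has norm at most $\gamma$. For each integer $r\ge3$, partition $Q_i^r=\{|x_i|\le r,\ |\delta_i|\le\gamma\}$ into finitely many *cells* of diameter at most $1/r$.

A *stock of resolution $r$ and depth $q$* consists, for each node, of a set of cells and $q$ disjoint past time intervals such that:

1. the intervals lie after all instants read so far by the links;
2. in each interval, the node has a record in every cell of the set;
3. every point of norm at most $r-1$ is within $1/r$ of the base point of some element of these cells.

Using one interval per switch, each link can be held on any succession of $q$ stock cells, chosen online. The links then remain sampled.

*One stage.* Suppose that a run has an old stock with parameters $(r',q')$ and that all its final target states have norm at most $R_0$. A stage prolongs the run, reading only the old stock, and creates a new stock with prescribed parameters $(r,q)$. The numbers $R_0,r',q'$ and $h$ are fixed below.

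Two operations are used at node $i$. Meanwhile the other nodes idle: their $u^*$ and $d$ vanish, and their incoming links hold old records with base points in the unit ball.

A *transfer* brings $x_i^*$ within $1/r$ of a prescribed point of norm at most $r-1$, with $d=0$. Under Assumption 2(i), wait one time unit and restart. Under Assumption 2(ii), for each $R$, compactness gives finitely many piecewise constant signals $(\breve x_i,u_i)$ of positive duration that perform all transfers from the ball of radius $R$. They still work when the values of $\breve x_i$ are slightly perturbed. Hence the old stock supplies these values if $r'$ is large.

A *probe* lasts at most one time unit. It applies constants $|u_i^*|\le r$ and $d_i=\varepsilon w$ with $|w|\le1$. It holds the incoming links on old cells whose base points have norm at most $r$.

An *experiment* is a transfer followed by at most $r$ probes.

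A *round* at node $i$ starts with an empty list of cells of $Q_i^r$. As long as the controller contains a prolongation by an experiment whose final record lies in an unlisted cell, append that prolongation and list the cell. If $n_c$ is the total number of cells of resolution $r$, the round stops after at most $n_c$ experiments. At that moment:

**(S)** Every further experiment whose final record is in $Q_i^r$ ends in a listed cell.

Applied to transfers, (S) shows that the list has property 3. Perform $2^{n_c}q$ rounds at each node in turn. At each node, some list occurs at least $q$ times. This list and $q$ of its rounds form the new stock. *Mark* the run at the end of one of these rounds.

The stage ends by returning all targets to the ball of radius $R_0$. Under Assumption 2(i), wait and restart all nodes at the origin, with $R_0=1$. Under Assumption 2(ii), fix once and for all finitely many signals, of duration at least one, that lead every point of the closed unit ball back into its interior. Let $R_0$ bound these loops and their small perturbations. Steer each node to the unit ball, and let it repeat such loops until all nodes have arrived.

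*Order of the choices.* The number of experiments in a stage is bounded in terms of $(r,q)$. If the targets have norm at most $R$ before an experiment, Gronwall's inequality bounds them after it in terms of $R$ and $r$. By induction from $R_0$, the stage needs only a finite family of steering signals, determined by $(r,q)$. Thus $r'\ge r$, $q'$ and a bound on the duration can be fixed from $(r,q)$ alone, with room for one extra experiment after any round. They do not depend on the controller, $h$ or $\varepsilon$.

Given $r$, put $(r_m,q_m)=(r,1)$ and determine $(r_{k-1},q_{k-1})$ from $(r_k,q_k)$ in this way. Choose a history with zero error that passes $q_0$ times through a fine net during $[-1,0]$ and ends at the origin. It provides the initial stock. Next take $h$ larger than one plus the sum of the duration bounds, extending the history by a constant. Finally take the controller for this $h$, choose $\varepsilon\le\min\{\bar d,1/r\}$, and perform the $m$ stages.

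*Passage to the limit.* For $l\le r$, consider all runs of the controller that prolong the marked run of node $i$ in stage $k$ by an experiment with at most $l$ probes. Let $Z_i^{k,l,r}$ be the set of their final records.

Every sequence of subsets of a Euclidean space has a subsequence that converges in the Painlevé–Kuratowski sense [17, Theorem 4.18]. Along a diagonal subsequence $r\to\infty$, let $Z_i^{k,l,r}\to Z_i^{k,l}$ for all $i,k,l$. Define
$$Z_i^k=\overline{\textstyle\bigcup_lZ_i^{k,l}},\qquad Z_i^0=\mathbb R^{n_i}\times\{0\}.$$
The union is increasing, and the transfers show that every fiber is nonempty.

To verify (I), first take points of $Z_i^{k,l}$ and $Z_j^{k-1,l}$, or of $Z_j^0$ when $k=1$. Approximate them by records. By (S), or by the choice of history, the approximating records of the neighbors lie in cells of the stock read in stage $k$. For large $r$, one can therefore append a probe with these cells and the data $u_i,w,t$.

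The corrections $v_i/\varepsilon$ are bounded by $\rho$, so a subsequence has a weak-* limit $\nu$. The Taylor remainder in the scaled error equation is $O(\varepsilon)$. Hence the final records converge to the endpoint of (9), which lies in $Z_i^{k,l+1}$. A second weak-* limit extends (I) to the closures.

***Second step: a nonsmooth solution of (8).*** Define the half-widths
$$G_i^k(x_i,p)=\tfrac12\max\{p^\top(\delta-\delta'):\delta,\delta'\in Z_i^k(x_i)\}.$$
They are upper semicontinuous, are seminorms in $p$, and are at most $\gamma|p|$.

For fixed $(\breve x_i,u_i)$, the *characteristic* $(\xi,\pi)$ from $(x_i,p)$ solves the first equation of (9) and $\dot\pi=-A_{ii}^\top\pi$. Put
$$\mathcal DG(x_i,p)=\liminf_{t\downarrow0}\frac{G(\xi(t),\pi(t))-G(x_i,p)}{t}.$$
This operation is superadditive in $G$. Along (9),
$$\tfrac{d}{dt}\pi^\top\zeta=\pi^\top\Big(\sum_jA_{ij}\delta_j+B_i\nu+w\Big).$$
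Apply (I) with $\delta_i,\delta_j,w$ maximizing $p^\top\delta_i$, $p^\top A_{ij}\delta_j$ and $p^\top w$. Apply it again with the minimizers. Both endpoints lie in the fiber over $\xi(t)$, so subtraction gives
$$\mathcal DG_i^k\ge\sum_jG_j^{k-1}(x_j,A_{ij}^\top p)+|p|-\rho|B_i^\top p|.\tag{10}$$

Average (10) over $k=1,\dots,m$. The shift of index costs $O(1/m)|p|$. After division by $1-O(1/m)$, the averages $G_i$ satisfy
$$G_i\le\gamma|p|,\qquad \mathcal DG_i\ge\sum_jG_j(x_j,A_{ij}^\top p)+|p|-\rho|B_i^\top p|,\tag{11}$$
where $\gamma$ and $\rho$ have been enlarged by a factor that tends to one as $m\to\infty$.

***Third step: smoothing.*** This step applies to any upper semicontinuous fields of seminorms that satisfy (11). They may be discontinuous in $x_i$, so direct mollification is not enough. A multiplicative version of the sup-convolution [18] is averaged over many scales first. Constants in $O(\cdot)$ depend only on the network, $\gamma$ and $\rho$.

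Fix a small $\theta>0$ and add $\theta|p|$ to each $G_i$. This costs $O(\theta)|p|$ in (11). For $K\ge1$, put
$$G_{i,K}(x,p)=\max_y e^{-K|x-y|}G_i(y,p).$$
The maximum exists by upper semicontinuity and boundedness. The function $G_{i,K}$ is a norm in $p$ and lies between $\theta|p|$ and $(\gamma+\theta)|p|$. It is $K(\gamma+\theta)|p|$-Lipschitz in $x$. If $p\ne0$ and $y$ is a maximizer, testing the same $y$ at scale $K/2$ gives
$$K|x-y|\le2\log\frac{G_{i,K/2}(x,p)}{G_{i,K}(x,p)}.\tag{12}$$

Fix $x_i,\breve x_i,u_i$ and $|p|=1$, and let $p_j=A_{ij}(x_i,\breve x_i)^\top p$. Choose maximizers $y_i$ for $G_{i,K}(x_i,p)$ and $y_j$ for $G_{j,K}(x_j,p_j)$, taking $y_j=x_j$ if $p_j=0$. Set
$$s_K=K|x_i-y_i|+K\sum_j|x_j-y_j|.$$
Let $(\xi,\pi)$ be the characteristic from $(x_i,p)$ with data $(\breve x_i,u_i)$. Let $(\tilde\xi,\tilde\pi)$ be the one from $(y_i,p)$ with data $(\breve y_i,u_i)$. The term $B_iu_i$ cancels in their difference, so Assumption 1 gives
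$$K|\xi-\tilde\xi|\le K|x_i-y_i|+t\,O(s_K)+o(t),\qquad |\pi-\tilde\pi|\le t\,O(s_K)+o(t).$$
Moreover,
$$G_{i,K}(\xi,\pi)\ge e^{-K|\xi-\tilde\xi|}\big(G_i(\tilde\xi,\tilde\pi)-(\gamma+\theta)|\pi-\tilde\pi|\big),$$
with equality at $t=0$.

Now apply (11) at $(y_i,\breve y_i)$. The Jacobians there differ by $O(s_K)$ from those at $(x_i,\breve x_i)$. Also $e^{-K|x_i-y_i|}=1-O(s_K)$ and $G_j(y_j,p_j)\ge G_{j,K}(x_j,p_j)$. Therefore
$$\mathcal DG_{i,K}\ge\sum_jG_{j,K}(x_j,p_j)+1-\rho|B_i^\top p|-O(\theta+s_K).$$

By (12), the sum of $s_K$ over $K=2,4,\dots,2^M$ is bounded by a telescoping sum, and is at most $2N\log(1+\gamma/\theta)$. This bound is uniform in the point considered. For large $M$, the average $\bar G_i$ over these scales thus satisfies (11) with a loss $O(\theta)|p|$. It is locally Lipschitz, and it satisfies (8) with the same loss wherever it is differentiable.

Let $\varphi$ be a smooth probability density on pairs of a vector $a$ and a matrix $R$, supported near zero. Set
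$$H_i(x,p)=\int\bar G_i\big(x+a,(I+R)p\big)\varphi(a,R)\,da\,dR+\theta|p|.$$
A change of variables shows that $H_i$ is smooth for $p\ne0$. It is a norm in $p$, and the last term ensures $\partial_p^2(H_i^2)\succ0$. Hence it is a regular dual metric.

For $p\ne0$, the point $(x+a,(I+R)p)$ has a density, so the almost-everywhere inequality for $\bar G_i$ can be integrated. With $M$ fixed, the derivatives of $\bar G_i$ are bounded for bounded $p$. The coefficients of (8) are uniformly Lipschitz in $x_i$. A small enough support therefore keeps the total loss at $O(\theta)|p|$. Dividing by $1-O(\theta)$ proves (b).

***Fourth step: the feedback.*** Take a metric of level $(\gamma,\rho)$, not yet assumed regular. Let $D_i$ be the distance between $x_i^*$ and $x_i$. Fix $\theta\in(0,1/2]$ and $\mu>0$ with $\rho\mu\gamma\le\theta$. Define
$$v_i=-\rho D_i\frac{B_i^\top p(1)}{\sqrt{|B_i^\top p(1)|^2+\mu^2}},\tag{13}$$
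where $p$ is the covector of any minimal geodesic $c_i$ from $x_i^*$ to $x_i$. Put $v_i=0$ if $D_i=0$. Then
$$|x_i-x_i^*|\le\gamma D_i,\qquad |v_i|\le\rho D_i.\tag{14}$$

Consider any closed-loop solution. Applying (7) on both sides of a time of differentiability shows that, almost everywhere on $\{D_i>0\}$,
$$\dot D_i=p(1)^\top\dot x_i-p(0)^\top\dot x_i^*$$
for every minimal geodesic. Join the delayed target and state of each neighbor by a minimal geodesic $c_j$ of length $D_j^\tau$. By (6) and (8),
$$\frac{d}{ds}\,p^\top\big(f_i(c_i,\breve c_i)+B_iu_i^*\big)\le D_i\big(\rho|B_i^\top p|-|p|\big)+\sum_j(D_j^\tau-D_i)H_j(c_j,A_{ij}^\top p).$$
The vector $B_i^\top p$ is constant along $c_i$, because $\partial_xH_i\,B_i=0$. Furthermore, (13) gives $p(1)^\top B_iv_i\le-\rho D_i(|B_i^\top p|-\mu)$.

Put $\bar p=\int_0^1|p|\,ds\ge1/\gamma$. Integration in $s$ yields
$$\dot D_i\le-\bar p\big((1-\theta)D_i-\chi\|d\|\big)+\kappa\max_j(D_j^\tau-D_i)_+.\tag{15}$$
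Here $\kappa=(\gamma/\underline\gamma)\max_i\sup\sum_j\|A_{ij}\|$, and $\chi$ is any bound on $|p(1)|/\bar p$. By (5), $\chi=\gamma/\underline\gamma$ is always valid.

A comparison of Halanay type [19] now applies. Choose $\lambda>0$ with $\lambda+\kappa(e^\lambda-1)<1/(2\gamma)$. Let $D_0$ exceed all distances in the initial history, and put
$$\beta(t)=D_0e^{-\lambda t/(1+h)}+\frac{\chi\|d\|}{1-\theta}.$$
Suppose that $t_0$ is the first time at which the left limit of some $D_i$ reaches $\beta$. Just before $t_0$, one has $D_j^\tau\le\beta(t-h)$, so (15) gives
$$\dot D_i\le\Big(-\frac1{2\gamma}+\kappa(e^\lambda-1)\Big)D_0e^{-\lambda t_0/(1+h)}+o(1)<\dot\beta.$$
This is incompatible with $D_i$ reaching $\beta$ from below. Restarts only reset distances to zero. Hence $D_i\le\beta$ throughout, and (14) gives (4).

Suppose now that the metric is regular, the initial error is zero, and $\|d\|\le\bar d$. The bound just proved gives $D_i\le2\gamma\bar d/\underline\gamma$. By (6), $|p'|\le L_HD_i|p|$, so the comparison can be repeated with $\chi=\exp(2L_H\gamma\bar d/\underline\gamma)$. For small $\theta$ and $\bar d$, it gives $D_i\le\eta\|d\|$. By (14), the gains are $(\eta\gamma,\eta\rho)$.

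***Fifth step: existence of solutions.*** It remains to prolong any closed-loop run over an interval $[t_0,t_1]$ without restarts. The case $\rho=0$ is immediate. For $\rho>0$, the argument adapts [20].

Write (13) as $v_i=-\Sigma(D_i,B_i^\top P)$, where $\Pi=(P^*,P)\in\mathcal P_i(z)$, $z=(x_i^*,x_i)$, and
$$\Sigma(D,b)=\frac{\rho Db}{\sqrt{|b|^2+\mu^2D^2}},\qquad \Sigma(0,b)=0.$$
The map $\Sigma$ is continuous. For each $D$, it is the $(\rho/\mu)$-Lipschitz gradient of a convex function of $b$.

Divide the interval into $n$ equal parts, and hold a selection $\Pi^n$ and its control $v_i^n$ constant on each part. Gronwall's inequality and (14) bound the resulting solutions $x^n$ and their derivatives. Along a subsequence, $x^n\to x$ uniformly, while $\Pi^n\to\Pi$ and $v^n\to v$ weak-*. The limit solves (2).

The closed graph of $\mathcal P_i$ gives $\Pi(t)\in\operatorname{conv}\mathcal P_i(z(t))$ almost everywhere. Hence $\frac d{dt}E_i(z)=\Pi^\top\dot z$ by (7). Summing (7) over the sampling intervals gives
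$$\int\Pi^\top\dot z\,dt\le\liminf_n\int(\Pi^n)^\top\dot z^n\,dt.$$
All terms of $\dot z^n$ other than $B_iv_i^n$ converge uniformly. With $b^n=B_i^\top P^n$ and $b=B_i^\top P$, it follows that $\int b^\top v_i\le\liminf\int(b^n)^\top v_i^n$. Since $v_i^n+\Sigma(D_i,b^n)\to0$ uniformly,
$$\limsup_n\int(b^n-b)^\top\big(\Sigma(D_i,b^n)-\Sigma(D_i,b)\big)\,dt\le0.$$
By cocoercivity, the integrand is at least $(\mu/\rho)|\Sigma(D_i,b^n)-\Sigma(D_i,b)|^2$. Thus $v_i^n\to v_i$ in $L^2$, and almost everywhere along a subsequence. The closed graph of $\mathcal P_i$ shows that $v_i$ satisfies (13). ∎

Disturbances supplied the strict margin $|p|$ in (8). With restarts, exponential decay can supply it instead.

**Theorem 2.** Let Assumption 1 hold and let restarts be admitted. The network is delay-independently stabilizable if and only if it has a max-separable control-contraction metric of some level. In that case the decentralized feedback (13) achieves (4) for all bounded measurable delays.

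*Proof.* The fourth and fifth steps above prove sufficiency. For necessity, let $C,\lambda$ be as in Definition 2, and choose $m$ with $Ce^{-\lambda(m-1)/3}\le1/2$.

*A margin for the coupling.* Repeat the first step with $w=0$ and $\gamma=\rho=C$. This time, let the initial records sweep a fine net of $\{|x_i|\le r_0,\ |\delta_i|\le1\}$. Then $Z_i^0=\mathbb R^{n_i}\times\{|\delta|\le1\}$ and $G_i^0=|p|$.

By idling before the final restarts, give all stages a common length $T\ge1$ that exceeds their duration bounds. Each stage reads only the preceding one, so $h=2T$ suffices. By (4), the scaled errors of stage $m$ are at most
$$Ce^{-\lambda(m-1)T/(1+2T)}\le1/2.$$
Thus $G_i^m\le|p|/2$. Inequality (10) holds without the term $|p|$. Summing it, $\hat G_i=\sum_{k=1}^mG_i^k$ satisfies
$$\mathcal D\hat G_i\ge\sum_j\Big(\hat G_j(x_j,A_{ij}^\top p)+\tfrac12|A_{ij}^\top p|\Big)-mC|B_i^\top p|.\tag{16}$$

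*A margin for the node.* Use the controller for $h=2$, and fix $i$, $r$ and $\varepsilon=1/r$. Start node $i$ at any target state, with any error of norm at most $\varepsilon$. Let the other nodes have zero initial error, and let their histories sweep a $1/r$-net of the ball of radius $r$ during $[-1,0]$.

Apply any finite sequence of steps of duration at most one, with constant $u_i^*$ and $d=0$. During each step, restart the neighbors of $i$ successively at all points of the net. Hold each link into $i$ on any zero-error sample created in the preceding step, or in the history for the first step. Hold all other links on the initial instant of the current step. These links are sampled and have delay at most 2.

Collect the final values of $\big(x_i^*,\ e^{\lambda t/3}(x_i-x_i^*)/\varepsilon\big)$ over all such runs, including those of length zero. Pass to a set limit as $r\to\infty$. By (4), every fiber of the limit lies between the balls of radii 1 and $C$.

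The limiting argument of the first step gives property (I) for this set, with $\delta_j=0$, $w=0$, $\rho=C$, and $A_{ii}$ replaced by $A_{ii}+(\lambda/3)I$. As in the second step, its half-width $\tilde G_i$ satisfies
$$|p|\le\tilde G_i\le C|p|,\qquad \mathcal D\tilde G_i\ge\tfrac\lambda3\tilde G_i-C|B_i^\top p|.\tag{17}$$

By (16) and (17), the functions
$$G_i=\frac{6C}{\lambda}\Big(\hat G_i+\frac{\tilde G_i}{2C}\Big)$$
satisfy (11) for some finite $\gamma$ and $\rho$. The third step turns them into the required metric. ∎

For scalar nodes every Finsler metric of the above kind is Riemannian, so the result applies to the metrics of [5].

**Corollary 1.** Let Assumption 1 hold with $n_i=1$ and $B_i=0$ for all $i$. The following are equivalent.

1. The undelayed network contracts at a uniform rate in a metric $\max_i m_i(x_i)\delta_i^2$, with smooth weights bounded above and away from zero.
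2. Estimate (4), with $v=d=0$ and constants independent of $h$, holds for all sampled links and restarts.

*Proof.* A dual metric on $\mathbb R$ has the form $H_i=\omega_i(x_i)|p|$. Put $m_i=\omega_i^{-2}$, and combine Theorem 2 with the interpretation following Definition 3. ∎

## IV. Illustration

*An exact trade-off.* For $\alpha\ge0$ and $\{i,j\}=\{1,2\}$, consider two compartments
$$\dot x_i=-x_i-\phi(x_i)+\phi(x_j)+u_i,\qquad \phi(x)=\tfrac\alpha2(x+\sin x).$$
Assumptions 1 and 2(ii) hold. The invariance condition forces $H_i=\omega_i|p|$ with constant $\omega_i$. Since $\phi'$ ranges over $[0,\alpha]$, (8) reduces to
$$-\omega_1+\alpha\omega_2+1\le\rho,\qquad -\omega_2+\alpha\omega_1+1\le\rho.$$
For $\rho<1$, a metric of level $(\gamma,\rho)$ therefore exists exactly when
$$\alpha<1\qquad\text{and}\qquad\gamma\ge\frac{1-\rho}{1-\alpha}.$$
By Theorem 1, centralized controllers cannot beat this bound for all $h$, and the feedback (13) approaches it.

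Now take $1\le\alpha\le4$. The undelayed network is monotone. Its Jacobian $J$ has a negative diagonal and, with $a=\phi'(x_1)$ and $b=\phi'(x_2)$,
$$\det(J+J^\top)=4+4(a+b)-(a-b)^2\ge4.$$
So the network contracts without control in the sum-separable metric $\delta_1^2+\delta_2^2$. Nevertheless, no pair with $\rho<1$ is attainable. Monotonicity and a sum-separable metric together do not imply delay-independent tracking.

*Assumption 2 cannot be omitted.* Consider, without restarts,
$$\dot x_i=-x_i+g(x_i)\sin x_j,\qquad\{i,j\}=\{1,2\}.$$
Here $g$ is smooth and supported in $[5,13]$, with $0\le g\le2$ and $g=2$ on $[2\pi,4\pi]$.

If $\|d\|\le1$, each of the four signals $x_i,x_i^*$ has derivative at most $-2$ while in $[5,13]$. The coupling is therefore active for a total time of at most 16. Gronwall's inequality gives $\|x-x^*\|\le e^{16L}\|d\|$ from zero initial error, where $L$ is a Lipschitz constant of the coupling in the maximum norm. Hence $(e^{16L},0)$ is attainable.

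Suppose that $H_i=\omega_i(x_i)|p|$ satisfies (8). Taking $x_j=2\pi$ gives
$$\big(\omega_i(x)/x\big)'\le-2\omega_j(2\pi)/x^2\qquad\text{on }[2\pi,4\pi].$$
Integration yields $\omega_i(2\pi)>\omega_j(2\pi)$ for both orderings of $i$ and $j$, which is impossible. The metric must account for repeated visits to states that this network passes only once.

## V. Conclusion & Perspectives

Under Assumptions 1 and 2, the local linear inequalities (8) describe the small-signal tracking gains that can be guaranteed independently of the coupling delays, up to an arbitrarily small loss. Neither communication nor controller memory improves these gains. With restarts, feasibility of (8) is also equivalent to delay-independent exponential tracking with proportional effort.

The results do not characterize the sum-separable quadratic metrics of [3]. The converses use time-varying delays, and they make no claim for constant delays or for a single fixed delay bound. State-dependent input matrices, drifts with unbounded derivatives, and finite-dimensional approximations of (8) remain to be studied.
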